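# Silent Descendants: When Nonlinear Mediators Cancel in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down discovery in *additive noise models* (ANMs) relies on the principle that omitting a nonlinear mediator leaves a dependent regression residual. We ask whether this holds along a single directed path, where no parallel path can cancel the nonlinearity. For real-analytic mechanisms, the answer depends on the noise law. Under exponential noise, any number $k\ge2$ of nonlinear mediators can cancel in distribution, and the endpoints can even follow a linear ANM. We classify all such chains by an explicit Wronskian formula. Among signed sums of independent exponentials, a noise law permits this cancellation exactly when its rates are distinct and have positive rational ratios. In particular, Laplace noise does not. We also rule out cancellation on chains of any length under uniform noise, and on all multitrees under a nonparametric class of noise containing the Gaussian.

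## 1 Introduction

Regression followed by a residual independence test is a basic tool for learning causal structure from observational data [Hoyer et al., 2008, Peters et al., 2014]. A top-down method applies it to variables whose parents may not yet be sorted. Its correctness therefore depends on what happens to additive noise when mediators are left out.

LoSAM [Hiremath et al., 2025] makes this dependence explicit. It distinguishes *linear descendants* of the unsorted vertices from *nonlinear descendants* (NDs). Linear descendants have independent residuals and receive a separate pruning step. NDs are rejected through the "ND Test" lemma, which asserts that their residuals are dependent.

Parallel paths can defeat this test by subtracting the same quantity from each other (Section 4). On one path that is impossible. However, the test sees only a conditional law, so a different failure is conceivable:

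*Can one nonlinear mediator undo, in distribution, the distortion caused by another, although fresh noise enters between them?*

We call an ND that passes the test *silent*. Table 1 summarizes when silent NDs exist.

| Mediator noise | Graph | Silent ND? | Result |
|---|---|---|---|
| Positive continuous density on an interval | One mediator | No | Proposition 3.5 |
| Exponential | Chain, $k\ge2$ mediators | Yes, all classified | Theorem 3.3 |
| Resonant exponential sum | Suitable chain | Yes | Theorem 4.2 |
| Other exponential sums, including Laplace | Any chain | No | Theorem 4.2 |
| Uniform | Any chain | No | Theorem 4.3 |
| Gaussian-smoothed | Any multitree | No | Theorem 4.4 |

*Table 1: Existence of silent NDs for real-analytic mechanisms.*

**Contributions.**

- **Classification:** We determine every chain with exponential noise whose endpoints follow an ANM. There are examples of every length $k\ge2$ whose mechanisms are all increasing, bi-Lipschitz and nonlinear.
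- **Guarantees:** We find the exact boundary among exponential sums. We also prove the ND Test on directed forests for all three noise families used in the LoSAM simulations, with no genericity or monotonicity assumption.
- **Consequences:** We give a faithful, identifiable four-vertex chain on which LoSAM's selection statistic cannot separate the first mediator from the leaf. We also show that an exactly fitting, unconfounded linear ANM can have wrong counterfactuals.

### 1.1 Related Works

Cai et al. [2019] illustrate that ANMs need not be transitive and introduce a cascade model for hidden mediators. Janzing et al. [2023, Lemma 6] give a sufficient condition for non-transitivity with one mediator. Closest to our question, Meier et al. [2025] characterize when the *structural map* from the cause and the noises to the effect is additively separable. We study the *conditional law*, which is what a test observes. Our results show that these two notions differ on chains, and identify noise laws for which they agree.

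Schultheiss and Bühlmann [2023] use residual independence as a proxy for structural additivity, allowing for pathological exceptions. Theorem 3.3 lists the exceptions for exponential chains, much as Zhang and Hyvärinen [2009] list the reversible bivariate ANMs. Distributional cancellations that produce *independence* are studied in [arXiv:2612.35099]. In ours, the endpoints remain dependent.

Factoring a differential operator through Wronskians is classical [Pólya, 1922, Karlin, 1968], and parts (a) and (b) of Lemma 3.2 are a form of it. The non-uniqueness of such factorizations is also known [Mazure, 2011]. Our examples exchange exponential rates in a way reminiscent of the interchangeability of tandem queues [Weber, 1979]. To our knowledge, the connection between these factorizations and ANMs is new.

## 2 Problem Setup

An ANM on a DAG has equations $x_i=f_i(\mathrm{Pa}(x_i))+\varepsilon_i$ with independent noises. Let $\pi$ be the set of sorted vertices. It contains all roots and is closed under taking ancestors. Let $U$ be its complement.

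**Definition 2.1 (Silent ND).** A vertex $y\in U$ *passes the residual test* if $y-g(x_\pi)$ is independent of $x_\pi$ for some measurable $g$. It is an *ND* if the mechanism of $y$, or of an ancestor of $y$, is not affine in its arguments from $U$. An ND is *silent* if it passes the test and is not independent of $x_\pi$.

Most of our results concern a chain $x_0\to x_1\to\cdots\to x_{k+1}$ with $\pi=\{x_0\}$ and $k$ mediators. Here $x_{k+1}$ is an ND iff one of $f_2,\dots,f_{k+1}$ is not affine. Define
$$S_{k+1}(t)=t,\qquad S_j(t)=S_{j+1}\big(f_{j+1}(t+\varepsilon_j)\big).$$
Thus $S_j(t)$ is the value of $x_{k+1}-\varepsilon_{k+1}$ when the input $f_j(x_{j-1})$ equals $t$. We write its characteristic function and its noiseless version as
$$H_j(u,t)=\mathbb E\,e^{iuS_j(t)},\qquad M_j=f_{k+1}\circ\cdots\circ f_{j+1}.$$

**Definition 2.2 (Additive Chain).** A chain is *additive* if there are a non-constant function $\mu$ and a random variable $\eta$ such that
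$$S_1(t)\overset d=\mu(t)+\eta\qquad\text{for all }t\in\mathbb R.$$

Throughout, $E_0,E_1,\dots$ are independent standard exponentials. An *exponential sum* is a variable $\sum_{i=1}^rE_i/\lambda_i$ with $r\ge1$ and nonzero real *rates* $\lambda_i$. Laplace noise has rates $\lambda$ and $-\lambda$. Constant shifts of the noise are absorbed into the mechanisms.

**Assumptions.** Every mechanism is real analytic on the whole Euclidean space and non-constant in each argument. This includes polynomials and tanh networks. In a chain, $x_0$ has a density and its support is an interval. The characteristic function of $\varepsilon_{k+1}$ is nonzero on a dense set.

**Lemma 2.3 (Reduction).** *Suppose each mediator noise is uniform or an exponential sum. Then $x_{k+1}$ passes the residual test and depends on $x_0$ iff the chain is additive. In that case $\mu$ is analytic.*

**Outline.** Section 3 constructs and classifies silent NDs. Section 4 gives conditions that exclude them and draws consequences for LoSAM. All proofs are in the appendices.

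## 3 Silent Descendants

Adding exponential noise acts on conditional expectations as the inverse of $1-\partial$, where $\partial$ denotes differentiation. A mechanism changes the coordinate in which this derivative is taken. A chain therefore corresponds to a product of first-order operators, and it is additive when that product has constant coefficients. The individual factors need not have constant coefficients.

**Definition 3.1 (Regular Basis).** Let $\lambda_1,\dots,\lambda_k$ be nonzero reals, possibly repeated, and let $R(v)=\prod_i(1-v/\lambda_i)$. For a real basis $w_1,\dots,w_k$ of $\ker R(\partial)$, form the Wronskians
$$\tau_j=W(w_1,\dots,w_j),\qquad \sigma_j=W(w_1',\dots,w_j'),\qquad \tau_0=\sigma_0=1.$$
The basis is *regular* if none of these has a real zero. Its *coordinates* are
$$z_j=\log|\tau_j/\sigma_{j-1}|\quad(1\le j\le k),\qquad z_{k+1}(m)=m.\tag{1}$$

For any functions $z_j$ with nonvanishing derivatives, write
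$$a_j=1/z_j',\qquad L_j=(1-a_j\partial)\cdots(1-a_1\partial),\qquad L_0=\mathrm{id}.$$

**Lemma 3.2 (Factorization).** *Let $J$ be an open interval.*

*(a) Let $w_1,\dots,w_k$ be analytic on $J$, with all $\tau_j,\sigma_j$ zero-free there. Then the functions in (1) have $z_j'\ne0$, and $\ker L_j=\mathrm{span}(w_1,\dots,w_j)$.*

*(b) Conversely, let $z_1,\dots,z_k$ be analytic on $J$ with $z_j'\neq0$. Then $\ker L_k$ has a basis whose $\tau_j,\sigma_j$ are zero-free on $J$ and satisfy (1).*

*(c) For a regular basis, $L_k=R(\partial)$. Each $z_j$ is a bi-Lipschitz bijection of $\mathbb R$, and each $L_j$ has bounded coefficients.*

**Theorem 3.3 (Classification).** *Let $\varepsilon_1,\dots,\varepsilon_k$ be standard exponential. The chain is additive iff*
$$f_{j+1}=z_{j+1}\circ z_j^{-1}\qquad(1\le j\le k)$$
*for the coordinates of some regular basis. In that case*
$$S_1(t)\overset d=z_1^{-1}(t)+\sum_{i=1}^kE_i/\lambda_i .$$

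The proof is in Appendix C.1. Monotonicity and the bi-Lipschitz property are conclusions of the theorem. For distinct rates, the basis $w_j=e^{\lambda_jm}$ gives an affine chain, and mixing these exponentials gives nonlinear ones.

**Proposition 3.4 (Linear Disguise).** *For every $k\ge2$ there is a chain with standard exponential mediator noise in which all of $f_1,\dots,f_{k+1}$ are increasing, bi-Lipschitz and non-affine, while $x_{k+1}-x_0$ is independent of $x_0$.*

**Example.** The basis $w_1=e^m+e^{2m}$, $w_2=e^{2m}$ has coordinates
$$z_1(m)=m+\log(1+e^m),\qquad z_2(m)=2m-\log(1+2e^m).$$
Consider the chain
$$x_1=z_1(x_0)+E_1,\qquad x_2=z_2(z_1^{-1}(x_1))+E_2,\qquad x_3=z_2^{-1}(x_2)+E_3.\tag{2}$$
We can check this case directly. Put $a=e^{x_0}$ and integrate over $b=\exp z_1^{-1}(x_1)$. For $c>a$,
$$\begin{aligned}
\mathbb P\big(z_2^{-1}(x_2)>\log c\mid x_0\big)
&=\frac{a+a^2}{c+c^2}+\frac{1+2c}{c^2}\int_a^c\frac{a+a^2}{(1+b)^2}\,db\\
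&=\frac{2a}{c}-\frac{a^2}{c^2}.
\end{aligned}$$
This depends only on $c/a$, so $x_3-x_0$ is independent of $x_0$.

The linear ANM for $(x_0,x_3)$ is thus correct for observations and for interventions on $x_0$. It assigns every individual an effect of $1$. In the actual chain, put $y_j=z_j^{-1}(x_j)$. Since $z_1'z_2'=2$, holding the noises fixed gives
$$\frac{\partial x_3}{\partial x_0}=\frac{z_1'(x_0)\,z_1'(y_2)}{z_1'(y_1)^2}.$$
As $z_1'$ increases from $1$ to $2$, this ranges over $(1/2,2)$ when $x_0$ has full support.

The example is as short as possible, even if the noise law may change.

**Proposition 3.5 (One Mediator).** *Let $k=1$. Suppose $\varepsilon_1$ has a density that is positive and continuous on an open interval and zero elsewhere. Then $x_2$ is not a silent ND.*

Some regularity of the mechanism is needed here. If $C$ is standard Cauchy and $s>0$, then $sC-1/(sC)\overset d=(s+1/s)C$ [Pitman and Williams, 1967, Letac, 1977]. Hence $\varepsilon_1=\log|C|$ and $f_2(x)=\log|2\sinh x|$, which is singular only at $0$, give $S_1(t)\overset d=\log(2\cosh t)+\varepsilon_1$.

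## 4 Detecting Nonlinear Descendants

**Exponential Sums.** A mediator whose noise has several rates contributes several factors in the same coordinate. This imposes an arithmetic condition on the rates.

**Definition 4.1 (Resonance).** An exponential sum is *resonant* if its rates are pairwise distinct and all their ratios are positive rationals.

For example, $E_1$ and $E_1+E_2/2$ are resonant. The sums $E_1+E_2$, $E_1-E_2$ and $E_1+E_2/\sqrt2$ are not.

**Theorem 4.2 (Resonance Criterion).**

*(a) Suppose all mediator noises are exponential sums and $x_{k+1}$ is a silent ND. Let $j$ be the first index for which $M_j$ is not affine. Then $\varepsilon_j$ is resonant. In particular, a chain with no resonant mediator noise has no silent endpoint.*

*(b) Every resonant law occurs as $\varepsilon_1$ in an additive chain with non-affine $M_1$, whose other mediator noises are standard exponential.*

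The proof (Appendix C.2) continues $(M_j^{-1})'$ into the complex plane. At any pole, multiplying the residue by any one of the rates must give a positive integer.

**Uniform Noise.** Near the edge of its support, uniform noise leads to a similar factorization problem. The other corners of the noise cube then force the coefficients to be periodic, which leaves only affine solutions (Appendix C.3).

**Theorem 4.3 (Uniform Noise).** *If all mediator noises are uniform, with arbitrary widths, then $x_{k+1}$ is not a silent ND.*

**Gaussian-Smoothed Noise.** Call a noise *Gaussian-smoothed* if it is the sum of a nondegenerate Gaussian and an independent variable whose characteristic function has no real zero. For this class we can go beyond chains. A *multitree* is a DAG with at most one directed path between any two vertices.

**Theorem 4.4 (Multitrees).** *In an ANM on a multitree with Gaussian-smoothed noises, no ND passes the residual test.*

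The proof is in Appendix C.4. No larger class of DAGs closed under edge deletion has this property. Indeed, any other DAG contains two internally disjoint directed paths from some $v$ to some $y$. Keep only these edges, and use identity mechanisms at interior vertices. If $p\ne v$ and $p'$ are the parents of $y$, set $y=p+\sin(p-p')+\varepsilon_y$. Then $y-v$ is independent of the roots, so $y$ is silent when $\pi$ is the set of roots, whatever the noise laws.

### 4.1 Consequences for LoSAM

LoSAM's Sort Finder forms the residuals $e_i=x_i-\mathbb E[x_i\mid x_\pi]$. It prunes $x_i$ only if the linear regression of $e_i$ on another residual $e_j$ leaves an error independent of $e_j$. Among the remaining vertices, it selects a minimizer of $t^*(e_i,\pi)=\sum_{x\in\pi}MI(x,e_i)$, where $MI$ is mutual information. We consider population values.

**Proposition 4.5 (Sort Finder Failure).** *Take model (2) with $x_0=\delta E_0$ and $\delta>0$ sufficiently small. The model is faithful, and its law determines its causal order among all ANMs. Given $\pi=\{x_0\}$, the leaf $x_3$ survives pruning and has $t^*(e_3,\pi)=t^*(e_1,\pi)=0$.*

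Sort Finder may therefore place the leaf before two of its ancestors. We verify identifiability directly, since the usual differential condition requires smooth positive densities. That condition does not apply to exponential noise, nor to the uniform noise in the LoSAM simulations.

**Corollary 4.6 (ND Test on Forests).** *Consider a faithful ANM with integrable variables, in which every vertex has at most one parent. Suppose the noises are all non-resonant exponential sums, all uniform, or all Gaussian-smoothed. Then $t^*(e_i,\pi)>0$ iff $x_i$ is an ND.*

**Discussion.** On a chain with noise from one of these three classes, an independent residual between dependent endpoints certifies that every mechanism after the first is affine. The mediators need not be observed, and their number need not be known. All our statements are at the population level, and we report no experiments. We have not classified arbitrary noise laws. Logistic noise, Gumbel noise and chains that mix the three classes remain open for $k\ge2$.

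# APPENDIX

We use two classical results.

- **Hadamard's theorem.** A zero-free entire function of order at most $n$ is the exponential of a polynomial of degree at most $n$.
- **Wiener's theorem.** If $p\in L^1(\mathbb R^n)$ has a zero-free Fourier transform, $g$ is bounded and $g*p=0$, then $g=0$ almost everywhere.

Let $\mathcal F$ be the field of quotients of functions $\sum_ip_i(m)e^{\lambda_im}$, with real polynomials $p_i$ and real $\lambda_i$. It is closed under differentiation. By comparing dominant terms, a nonzero $v\in\mathcal F$ has finitely many real zeros, and $v'/v$ has finite limits at $\pm\infty$.

## A LEMMA PROOFS

### A.1 Proof of Lemma 2.3

We first prove an extension statement.

**Lemma A.1.** *Let $H(\cdot,t)$, $t\in\mathbb R^n$, be characteristic functions that are real analytic in $t$ for each $u$. Suppose the corresponding laws are translates of one another for $t$ in a set $T$ of positive measure. Then $H(u,t)=\varphi(u)e^{iu\mu(t)}$ for all $u,t$, with $\mu$ analytic.*

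*Proof.* Let $\varphi=H(\cdot,t_0)$ for some $t_0\in T$. Put $\chi_t(u)=H(u,t)/\varphi(u)$ for small $u$. For $t\in T$ we have
$$|\chi_t(u)|^2=1,\qquad \chi_t(u+v)=\chi_t(u)\chi_t(v)$$
for small $u,v$. We also have $H(u,t)=\varphi(u)\chi_t(u/N)^N$ for every $u$ and all large integers $N$.

These identities are analytic in $t$, so they hold for all $t$. The first two give $\chi_t(u)=e^{iu\mu(t)}$ with $\mu(t)$ real. The third extends the formula to all $u$. By Lévy's continuity theorem $\mu$ is continuous. It is locally a multiple of a logarithm of $\chi_t(u)$, and hence analytic. ∎

If $G$ is bounded and analytic, so are
$$\int_t^{t+1}G(x)\,dx\qquad\text{and}\qquad e^t\int_t^\infty e^{-x}G(x)\,dx.$$
Up to scaling, $H_1$ is obtained from $e^{iut}$ by these operations and composition with mechanisms. So $H_1$ is analytic in $t$.

Suppose $x_{k+1}$ passes the test. Cancel the characteristic function of $\varepsilon_{k+1}$ on a dense set and use continuity in $u$. The laws of $S_1(t)$ are then translates of one another for almost every $t$ under the law of $f_1(x_0)$. That law has a density, so Lemma A.1 applies. Dependence on $x_0$ makes $\mu$ non-constant.

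Conversely, in an additive chain $x_{k+1}-\mu(f_1(x_0))$ is independent of $x_0$. Since $\mu\circ f_1$ is analytic and non-constant, $x_{k+1}$ depends on $x_0$. ∎

### A.2 Proof of Lemma 3.2

(a) Since $W(w_1,\dots,w_j,1)=(-1)^j\sigma_j$, we can define
$$\tilde L_jv=(-1)^jW(w_1,\dots,w_j,v)/\sigma_j .$$
Its leading coefficient $(-1)^j\tau_j/\sigma_j$ is zero-free. It is the unique operator of order $j$ that annihilates $w_1,\dots,w_j$ and maps $1$ to $1$.

Divide $\tilde L_j$ on the right by $\tilde L_{j-1}$. The remainder has order below $j-1$ and annihilates $w_1,\dots,w_{j-1}$, so it vanishes. Thus $\tilde L_j=(b-a\partial)\tilde L_{j-1}$ with $a,b$ analytic. Applying this to $1$ gives $b=1$. Since $\tilde L_{j-1}w_j=\pm e^{z_j}$, applying it to $w_j$ gives $az_j'=1$. Hence $z_j'\ne0$ and $\tilde L_j=L_j$.

(b) Choose $w_j$ with $L_{j-1}w_j=e^{z_j}$. Then $w_j\in\ker L_j\setminus\ker L_{j-1}$. So $w_1,\dots,w_j$ is a fundamental system for $L_j$, and $\tau_j$ is zero-free. The operator $L_j$ is a function times $W(w_1,\dots,w_j,\cdot)$. As $L_j1=1$, the function $\sigma_j$ is zero-free and $L_j=\tilde L_j$. Now $L_{j-1}w_j=e^{z_j}$ gives (1).

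(c) The uniqueness in (a) gives $L_k=R(\partial)$. Comparing leading coefficients, $\prod_ja_j$ is a nonzero constant.

Let $\mathcal B$ be the ring of elements of $\mathcal F$ that are analytic and bounded on $\mathbb R$. It is closed under differentiation, because $v'=v\cdot(v'/v)$. Each $z_j'$ is the logarithmic derivative of an element of $\mathcal F$ without real zeros or poles, so $z_j'\in\mathcal B$. Each $a_j$ is a constant multiple of $\prod_{i\ne j}z_i'$, so $a_j\in\mathcal B$. Both remaining claims follow. ∎

## B PROPOSITION PROOFS

### B.1 Proof of Proposition 3.4

Take $0<\lambda_1<\dots<\lambda_k$ and a matrix $A$ with all minors positive, such as $A_{jl}=e^{jl}$. Put $w_j=\sum_lA_{jl}e^{\lambda_lm}$. By the Cauchy–Binet formula,
$$\tau_j=\sum_{|I|=j}\det A_{[j],I}\prod_{\substack{l<l'\\ l,l'\in I}}(\lambda_{l'}-\lambda_l)\ \exp\Big(m\sum_{l\in I}\lambda_l\Big).\tag{3}$$
The formula for $\sigma_j$ has the extra factor $\prod_{l\in I}\lambda_l$. All terms are positive, so the basis is regular.

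By (3), $z_j'$ tends to $\lambda_j$ at $-\infty$ and to $\lambda_{k+1-j}$ at $+\infty$. So every $z_j$ is increasing. For $j<k$, the limiting slopes of $f_{j+1}=z_{j+1}\circ z_j^{-1}$ are
$$\lambda_{j+1}/\lambda_j>1\qquad\text{and}\qquad\lambda_{k-j}/\lambda_{k+1-j}<1.$$
The maps $f_{k+1}=z_k^{-1}$ and $f_1:=z_1$ also have unequal limiting slopes. So none of the mechanisms is affine, and Theorem 3.3 gives the independence. ∎

### B.2 Proof of Proposition 3.5

Suppose $x_2$ passes the test and depends on $x_0$. Cancel $\varepsilon_2$ as in Appendix A.1. The law of $S_1(t)$ is continuous in $t$, so $S_1(t)\overset d=\mu(t)+\eta$ throughout the interval $f_1(\operatorname{supp}x_0)$, with $\mu$ continuous and non-constant.

Let $P$ be the set of points in this interval at which $\mu$ is not locally constant. It is nonempty, relatively closed and has no isolated points, so it is uncountable.

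Let $I$ be the interval where $\varepsilon_1$ has positive density. Suppose $t_0\in P$ and $f_2'(c)=0$ for some $c\in t_0+I$. For all $t$ near $t_0$,
$$\mathbb P\big(|S_1(t)-f_2(c)|<h\big)/h\to\infty\qquad(h\downarrow0).$$
The law of $\eta$ then has infinite derivative at every point $f_2(c)-\mu(t)$. These points fill an interval, contradicting Lebesgue's differentiation theorem.

Thus $f_2$ is strictly monotone on $t+I$ for all $t\in P$, in the same direction for uncountably many $t$. For these $t$ and fixed $e,e'\in I$, the difference $f_2(t+e)-f_2(t+e')$ is a difference of two fixed quantiles of $\eta$. By analyticity it is constant in $t\in\mathbb R$. Hence $f_2'(t+e)=f_2'(t+e')$, and $f_2$ is affine. ∎

### B.3 Proof of Proposition 4.5

Put $z_0=z_3=\mathrm{id}$ and $y_j=z_j^{-1}(x_j)$. The joint density is positive on $0<y_0<y_1<y_2<y_3$ and zero outside its closure.

*Faithfulness.* Let $i<j$, and condition on any set with no index between them. The conditional support of $(y_i,y_j)$ has the form $\{a\le y_i\le y_j\le b\}$ with $a<b\le\infty$. This is not a product, so the two variables are conditionally dependent.

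*Identifiability.* Given all other variables, the last vertex of an ANM ordering has a conditional support of constant length. For $j<3$, the conditional support of $x_j$ is $[z_j(y_{j-1}),z_j(y_{j+1})]$, where $y_{-1}=0$. Its length is not constant. So $x_3$ must be last. Deleting it and repeating determines the order.

*Pruning.* Both $e_1$ and $e_3$ are independent of $x_0$, so both statistics vanish. Suppose $x_3$ is pruned using a fixed $j\in\{1,2\}$ along a sequence $\delta\to0$. The mechanisms are Lipschitz, so the residuals converge in $L^2$ and the regression coefficients converge. Independence passes to the limit. Thus, when $x_0=0$, the function $\mathbb E[x_3\mid x_j]$ is affine on a half-line.

However, this function is the restriction of an analytic function on $\mathbb R$ that stays within bounded distance of $z_j^{-1}$. The latter has unequal slopes at $\pm\infty$, a contradiction. ∎

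## C THEOREM PROOFS

### C.1 Proof of Theorem 3.3

For exponential noise, $H_j(u,\cdot)$ is the unique bounded solution on $\mathbb R$ of
$$(1-\partial_t)H_j(u,t)=H_{j+1}(u,f_{j+1}(t)).\tag{4}$$

**Sufficiency.** We show by downward induction that
$$H_j(u,z_j(m))=L_{j-1}e^{ium}/R(iu).$$
For $j=k+1$ this is $L_k=R(\partial)$. If it holds for $j+1$, then the proposed $H_j$ solves (4), since $a_j\partial=d/dz_j$. It is defined on all of $\mathbb R$ and bounded by Lemma 3.2(c), so it equals $H_j$.

For $j=1$ we obtain $e^{ium}/R(iu)$. This is the characteristic function of $m+\sum_iE_i/\lambda_i$.

**Necessity.** Let $H_1(u,t)=\varphi(u)e^{iu\mu(t)}$, with $\mu$ analytic and non-constant. Put $t_1(t)=t$ and $t_{j+1}=f_{j+1}\circ t_j$, so that $t_{k+1}=M_1=M_j\circ t_j$.

*Step 1: constant coefficients.* Away from the discrete set where some $t_j'$ vanishes, (4) gives
$$H_{j+1}(u,t_{j+1}(t))=\big(1-t_j'(t)^{-1}\partial_t\big)\big[H_j(u,t_j(t))\big].$$
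Iterating yields
$$e^{iuM_1(t)}=\varphi(u)\,P_t(iu)\,e^{iu\mu(t)}.$$
Here $P_t$ is a real polynomial of degree at most $k$, with $P_t(0)=1$. Its coefficient of degree $k$ is $(-1)^k\prod_{j\le k}\mu'(t)/t_j'(t)$.

Thus $P_t(iu)e^{iu(\mu-M_1)(t)}$ does not depend on $t$. A non-constant exponential in $u$ is not a rational function. Hence $\mu-M_1$ is constant, and $P_t$ is a fixed polynomial $R$. We absorb the constant into $\varphi$, so that $\mu=M_1$.

It follows that $\prod_{j\le k}M_j'(t_j(t))$ is constant, on all of $\mathbb R$ by continuity. The constant is nonzero, since no factor vanishes identically. Therefore $M_1'$ and all $t_j'$ are zero-free, and $M_1$ is a diffeomorphism onto an open interval $J$.

On $J$, put $z_j=t_j\circ M_1^{-1}$. Then $f_{j+1}\circ z_j=z_{j+1}$ and $a_j=M_j'\circ z_j$. The iteration above reads $L_ke^{ium}=R(iu)e^{ium}$ for all $u$, so $L_k=R(\partial)$. Lemma 3.2(b) gives a basis of $\ker R(\partial)$ with zero-free Wronskians on $J$ that satisfies (1) there. Its elements extend to entire functions.

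*Step 2: $J=\mathbb R$.* Suppose $J$ has a finite endpoint $m_0$. By (1), each $e^{z_j}$ extends meromorphically across $m_0$. If it has a zero or pole there, then $a_j\to0$. Otherwise $z_j$ has a finite limit, and $a_j=M_j'\circ z_j$ stays bounded.

The first case occurs for $j=1$, because $z_1=M_1^{-1}$ tends to $\pm\infty$. Hence $\prod_ja_j\to0$, contradicting Step 1.

*Step 3: real rates.* We have
$$(1-a_j\partial)v=-a_je^{z_j}(e^{-z_j}v)'.$$
By Rolle's theorem, if $v$ has infinitely many real zeros, so does every $L_jv$. For nonzero $v\in\ker L_k$, take the first $j$ with $L_jv=0$. Then $L_{j-1}v$ is a nonzero multiple of $e^{z_j}$, so $v$ has finitely many real zeros.

This excludes solutions $e^{\alpha m}\sin\beta m$ with $\beta\ne0$. All roots of $R$ are therefore real, and they are nonzero since $R(0)=1$. The basis is regular. By Lemma 3.2(c) each $z_j$ is onto, so $f_{j+1}=z_{j+1}\circ z_j^{-1}$. ∎

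### C.2 Proof of Theorem 4.2

A mediator $x=t+\sum_{i\le r}E_i/\lambda_i$ can be split into $r$ mediators with standard exponential noise:
$$x^{(1)}=\lambda_1t+E_1,\qquad x^{(i+1)}=\frac{\lambda_{i+1}}{\lambda_i}x^{(i)}+E_{i+1},\qquad x=\frac{x^{(r)}}{\lambda_r}.\tag{5}$$

(a) The index $j$ exists: if all $M_j$ were affine, $M_j=M_{j+1}\circ f_{j+1}$ would make $f_2,\dots,f_{k+1}$ affine. Split every mediator and apply Theorem 3.3. In particular, we may take $\mu=M_1$. Let $\lambda_1,\dots,\lambda_r$ be the rates of $\varepsilon_1$.

If $M_1$ is affine, then
$$H_2(u,f_2(t))=\prod_{i\le r}(1-\lambda_i^{-1}\partial_t)\,H_1(u,t)=\tilde\varphi(u)e^{iuM_1(t)}.$$
So the laws of $S_2(s)$ for $s\in f_2(\mathbb R)$ are translates of one another and are not all equal. By Lemma A.1, the chain with its first mediator removed is additive. We may therefore assume $j=1$.

Put $z=M_1^{-1}$. The first $r$ factors of the split chain's operator $R(\partial)$ multiply to $\prod_i(1-\lambda_i^{-1}d/dz)$. So $W_i=e^{\lambda_iz}$ lies in $\ker R(\partial)$, as does $zW_i$ if $\lambda_i$ is repeated. These functions extend to entire functions of order at most one.

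As $z$ is not affine, Hadamard's theorem gives a complex zero $m_0$ of $W_1$. For every $i$, the identity
$$z'=\frac{W_i'}{\lambda_iW_i}$$
holds between meromorphic functions. Its residue at $m_0$ is nonzero and equals $n_i/\lambda_i$, where $n_i$ is the order of the zero of $W_i$. Thus every $n_i$ is a positive integer, and $\lambda_i/\lambda_l=n_i/n_l$.

If $\lambda_i$ were repeated, $z=(zW_i)/W_i$ would be meromorphic. Then $z'$ would have no nonzero residue. Hence $\varepsilon_1$ is resonant.

(b) After multiplying $x_1$ by a nonzero constant, the rates are integers $0<n_1<\dots<n_r$. Put $\delta=1/(2n_r)$ and $z(m)=\log(e^m+e^{(1+\delta)m})$. Define
$$w_i=e^{n_iz}=\sum_{l=0}^{n_i}\binom{n_i}{l}e^{(n_i+l\delta)m}\qquad(i\le r).$$
The exponents of $w_i$ form a block inside $[n_i,n_i+1)$. Take all these exponents as the roots of $R$. Complete the basis by appending, in increasing order of $\lambda$, each $e^{\lambda m}$ whose exponent is not the largest in its block.

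Every initial segment of this basis spans a space with another basis of the following kind: each element is a positive combination of exponentials, and all its exponents lie below those of the next element. For that basis, every nonzero term of the expansion (3) is positive, and likewise for $\sigma_j$. A change of basis multiplies Wronskians by a nonzero constant, so our basis is regular.

For $j\le r$, the uniqueness in Appendix A.2 gives $L_j=\prod_{i\le j}(1-n_i^{-1}d/dz)$. Hence $z_j=n_jz+\text{const}$. In the additive chain of Theorem 3.3, the first $r$ mediators therefore merge as in (5), up to additive constants. The merged mediator has noise $\sum_iE_i/n_i$, and $M_1=z^{-1}$ is not affine. ∎

### C.3 Proof of Theorem 4.3

Rescale so that every mediator noise is uniform on $[0,1]$. By Lemma 2.3, it suffices to show that an additive chain has affine $f_2,\dots,f_{k+1}$.

Given the first input $t$, let $X_j(t)$ be the value of $x_j$ and let $V_j(t)$ be its input. Thus $V_{k+1}=S_1$. Each of these variables is supported on a compact interval whose endpoints are continuous in $t$. Let $\Omega_j$ be the open interval obtained as the union over $t$ of the interiors of $\operatorname{supp}X_j(t)$.

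*Step 1: monotonicity.* Call a family $Y(t)$ *mobile* if, for each $y$ and almost every $t$, two things hold: $y$ is not an endpoint of its support, and its law has a smooth density near $y$.

The variable $\eta$ is a smooth function of a uniform point in the cube. By Sard's theorem, the critical values of this function on all faces of the cube, including its vertices and the cube itself, form a compact null set $N$. This set contains the endpoints of the support, and off $N$ the density is smooth. Since $\mu$ is analytic and non-constant, $\{t:y-\mu(t)\in N\}$ is null. So $V_{k+1}$ is mobile.

Suppose $V_{j+1}=f_{j+1}(X_j)$ is mobile. The density of $X_j$ is
$$p(x)=\mathbb P(x-1<V_j<x),$$
which is lower semicontinuous and positive inside the support. A critical point $c\in\Omega_j$ of $f_{j+1}$ would prevent $V_{j+1}(t)$ from having a bounded density near $f_{j+1}(c)$, for an open set of $t$. So $f_{j+1}'\ne0$ on $\Omega_j$.

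Consequently $f_{j+1}$ is injective on each support and maps endpoints to endpoints, and $X_j$ is mobile. Moreover,
$$\mathbb P(V_j\le v)=\sum_{n\ge0}p(v-n)\qquad\text{for almost every }v,$$
and the sum is locally finite. The endpoints of the supports of $V_j$ and $X_j$ differ by constants. Hence $V_j$ is mobile.

By downward induction, $f_{j+1}'\neq0$ on $\Omega_j$ for all $j$. Replacing $x_j$ by $1-x_j$ where necessary, from $j=k$ down to $j=1$, we make all these derivatives positive.

*Step 2: the lower corner.* The noiseless value $t_j(t)$ from Appendix C.1 is now the lower endpoint of $\operatorname{supp}X_j(t)$. If $t_j'>0$, then $t_j(t)$ is interior to $\operatorname{supp}X_j(t')$ for $t'$ slightly below $t$. So $t_j(t)\in\Omega_j$, and $t_{j+1}'>0$.

By induction, $M_1$ is a diffeomorphism onto an open interval $J$. It is the lower endpoint of the support of $S_1$, so we may take $\mu=M_1$. Put $z_j=t_j\circ M_1^{-1}$, and let $Q$ be the distribution function of $\eta$.

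Fix $m_0\in J$, and take $m<y$ close to $m_0$. The event $S_1(z_1(m))\le y$ forces all noises to be small. Substituting $x_j=z_j(y_j)$ gives
$$Q(y-m)=\int_{m\le y_1\le\dots\le y_k\le y}dz_1(y_1)\cdots dz_k(y_k).$$
The iterated integral is analytic near $(m_0,m_0)$. It therefore equals $\tilde Q(y-m)$ for an analytic germ $\tilde Q$ that vanishes to order exactly $k$ at $0$.

The operator $\Lambda=\partial\,(a_k\partial)\cdots(a_1\partial)$, acting on $m$, annihilates the integral. Differentiating in $y$ shows that $\tilde Q^{(l)}(m_0-m)\in\ker\Lambda$ for all $l\ge0$. For $0\le l\le k$, these germs have different orders of vanishing, so they form a basis. Thus $\ker\Lambda$ is closed under differentiation, and it is the kernel of a constant-coefficient operator.

In particular, $z_1\in\ker\Lambda$ extends to an entire function. Since it maps $J$ monotonically onto $\mathbb R$, we get $J=\mathbb R$. The Rolle argument of Appendix C.1 now excludes non-real exponents, so $\ker\Lambda\subset\mathcal F$.

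For each $j$ there is a $v\in\ker\Lambda$ with $(a_{j-1}\partial)\cdots(a_1\partial)v=z_j$. Hence $z_j\in\mathcal F$ by induction. Also $z_j$ is onto, because $M_j\circ z_j=\mathrm{id}$ and $M_j$ is continuous on $\mathbb R$. So $f_2,\dots,f_{k+1}$ are increasing diffeomorphisms of $\mathbb R$.

*Step 3: the other corners.* Let $s_m(e)$ be the value of $S_1(z_1(m))$ at the noise vector $e\in[0,\infty)^k$. This is a proper function with positive partial derivatives. For $B\subseteq\{1,\dots,k\}$, put $y_B=s_m(\mathbf 1_B)$. Then $y_B$ is obtained from $m$ by applying the increasing maps
$$T_j(y)=z_j^{-1}(z_j(y)+1)>y,\qquad j\in B,$$
in increasing order of $j$. Inclusion–exclusion gives
$$Q(y-m)=\sum_B(-1)^{|B|}\operatorname{Vol}\{e\ge\mathbf 1_B:s_m(e)\le y\}.$$

The volume for $B$ vanishes below $y_B$ and is smooth on $[y_B,\infty)$. Just above $y_B$ it equals $(y-y_B)^k$ times a positive smooth function, as one sees by rescaling $e-\mathbf 1_B$. So $Q^{(k)}$ has a finite set $\Sigma$ of jumps, and its jump at $y-m$ is
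$$\sum_{B:\,y_B=y}(-1)^{|B|}c_B,\qquad c_B>0.$$

Let $D$ be the set of $j$ for which $T_j(m)-m$ is non-constant, and suppose $D\ne\emptyset$. If $B\cap D=\emptyset$, then $y_B-m$ is a constant. By analyticity, we can choose $m$ so that $T_j(m)-m$ avoids $\Sigma$ and all these constants for every $j\in D$.

Put $y=\min_{j\in D}T_j(m)$. If $B$ meets $D$ and $|B|\ge2$, then $y_B>y$. Hence only singletons have $y_B=y$. The jump at $y-m$ is then negative, although $y-m\notin\Sigma$. This contradiction shows that $D=\emptyset$.

Every $T_j$ is therefore a translation, and every $z_j'$ is periodic. The function $z_j'-z_j'(0)\in\mathcal F$ has infinitely many zeros, so it vanishes. All $z_j$, and hence all of $f_2,\dots,f_{k+1}$, are affine. ∎

### C.4 Proof of Theorem 4.4

**Claim.** *Consider a tree directed towards $y$, with Gaussian-smoothed noises and mechanisms satisfying our assumptions. Let each source $v$ satisfy $x_v=t_v+\varepsilon_v$. If the laws of $y$ are translates of one another for a set of inputs $t$ of positive measure, then all mechanisms of non-sources are affine.*

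*Proof.* Let $H(u,t)=\mathbb E e^{iuy}$. As a function of $t$, it is a Gaussian convolution of a function bounded by one. So it is entire, with
$$|H(u,t)|\le\exp\big(C\|\operatorname{Im}t\|^2\big).\tag{6}$$
By Lemma A.1, $H(u,t)=\varphi(u)e^{iu\mu(t)}$ for all real $t$.

Fix a small $u\ne0$ and real vectors $a,b$. The entire function $h(s)=H(u,a+sb)/\varphi(u)$ satisfies $h(s)\overline{h(\bar s)}=1$, so it has no zeros. By (6) and Hadamard's theorem, $\mu(a+sb)$ is a real polynomial in $s$ of degree at most two. By (6), $h$ is bounded on the line $\operatorname{Im}s=1$, so the quadratic coefficient vanishes. Thus $\mu$ is affine. Write $\beta$ for its gradient.

We now induct on the number of non-sources. If there are none, there is nothing to prove. Otherwise choose a non-source $v$ whose parent set $P$ consists of sources. Delete $P$ and make $v$ a source with input $s$. Let $\tilde H(u;s,t')$ be the characteristic function for this smaller tree, where $t'$ collects the other inputs. Then
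$$H(u;t_P,t')=\mathbb E\,\tilde H\big(u;f_v(t_P+\varepsilon_P),t'\big).$$

Put $\tilde\varphi(u)=\varphi(u)/\mathbb E e^{iu\beta_P\cdot\varepsilon_P}$. The function
$$x_P\mapsto\tilde H(u;f_v(x_P),t')-\tilde\varphi(u)e^{iu\mu(x_P,t')}$$
is bounded and continuous, and its convolution with the density of $-\varepsilon_P$ is zero. By Wiener's theorem it vanishes.

The smaller tree therefore satisfies the hypothesis, for $s\in f_v(\mathbb R^P)$ and all $t'$. By induction its mechanisms are affine, with nonzero coefficients. Its location function is thus $\gamma s+\gamma'\cdot t'$ with $\gamma\ne0$, up to a constant. Comparing locations gives
$$\gamma f_v(x_P)+\gamma'\cdot t'=\mu(x_P,t')+\text{const},$$
so $f_v$ is affine. ∎

Now let $y\in U$ pass the residual test, and let $\mathcal T$ consist of $y$ and its ancestors in $U$. In a multitree, every parent of a vertex of $\mathcal T$ has exactly one child in $\mathcal T$. Thus $\mathcal T$ is a tree directed towards $y$. Its sources have disjoint nonempty parent sets in $\pi$, and these parents enter no other mechanism of $\mathcal T$.

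Freeze all other sorted variables. For almost every frozen value, each mechanism of a non-source remains non-constant in each argument from $U$. Since $x_\pi$ has a positive density, the laws of $y$ are translates of one another for almost every vector of source inputs in some open box.

The Claim shows that each mechanism is affine in its arguments from $U$, for almost every frozen value. By continuity this holds for every value. Hence $y$ is not an ND. ∎

### C.5 Proof of Corollary 4.6

The unsorted ancestors of $x_i$ form a chain below its last sorted ancestor $x_0$. The variable $x_0$ has a density with interval support. The residual $e_i$ is a function of $x_0$ and of noises independent of $x_\pi$. So $t^*(e_i,\pi)=0$ iff $e_i$ is independent of $x_0$, and this holds iff $x_i$ passes the residual test.

If $x_i$ is not an ND, then $e_i$ is an affine function of those noises, and it passes. If $x_i$ is an ND, faithfulness makes it dependent on $x_0$. Theorem 4.2, 4.3 or 4.4 then shows that it fails. ∎
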